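\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}
\newcommand{\D}{\mathcal D}
\newcommand{\lb}{\bar\lambda}
\DeclareMathOperator{\tr}{tr}

\title{LoRA Provides Differential Privacy by Design\\ When Enough Sketches Are Merged}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\section{Abstract}
Low-rank adaptation (LoRA) multiplies the gradient of each adapter by a random Wishart matrix. Malekmohammadi and Farnadi argued that this alone makes the fine-tuned weights differentially private. Hu et al.\ then showed that a single projection is not private, and their guarantees for matrix-valued gradients all need additive noise. We prove that no additive noise is needed when enough independently initialized low-rank updates are merged. Under an eigenvalue condition on the gradients, the whole training trajectory is private, and the guarantee matches that of DPSGD with the same noise variance up to an explicit factor that can tend to one. For square, well-conditioned adapters, the total rank we require is optimal up to a logarithm. We also determine the exact worst-case R\'enyi privacy of a single sketch, both before merging (without noise) and after merging (with noise).

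\section{Introduction}
LoRA \cite{lora} fine-tunes a pretrained matrix $W\in\R^{n\times m}$, called an \emph{adapter}, by adding a product $BA$ of rank $r$. The factor $B$ starts at zero and $A$ starts as a Gaussian matrix. Fine-tuning data are often sensitive. The usual protection is DPSGD \cite{abadi}, which obtains differential privacy (DP) by adding noise to gradients. Since LoRA is already randomized, one may hope to do without that noise.

Malekmohammadi and Farnadi \cite{mf} pursued this hope in two steps. Their \emph{sketching lemma} bounds the privacy loss of $QA^\top+Z$, where $Q$ depends on the data and $Z$ is optional Gaussian noise. Their main result, which we call their \emph{LoRA lemma}, transfers this bound to the merged update $(QA^\top+Z)A$. The transfer treats multiplication by $A$ as post-processing, although $A$ is the secret on which the first bound relies. Hu et al.\ \cite{hu} showed that the conclusion fails when $Z=0$. This leaves the following question.

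\begin{center}
\emph{Can the random initialization of LoRA alone ever make the released weights private?}
\end{center}

We show that it can. One projection perturbs the gradient only within a proper subspace of $\R^{n\times m}$. That subspace depends on the gradient, so independent projections of different gradients can together cover every direction. The resulting noise is not Gaussian, but we prove that it hides a record as well as Gaussian noise does. Our contributions are the following.

\begin{itemize}
\item We prove that LoRA with $K$ independent heads, merged after each step, is DP with no additive noise when its gradients satisfy an eigenvalue condition and $Kr$ is large enough (Theorem~\ref{thm:main}). All iterates may be released, and no smoothness is needed. The privacy parameter $\rho$ is linear in the number of epochs, whereas the bound stated in \cite{mf} is exponential in the number of steps. For small step sizes the result extends to sequential SGD with re-initialization (Corollary~\ref{cor:seq}).
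\item We show that the leading constant is optimal, that the eigenvalue condition cannot be dropped, and that total rank $Kr\ge n$ is necessary (Propositions~\ref{prop:nec} and~\ref{prop:tight}).
\item We remove a dimension factor from the sketching lemma of \cite{mf}. Without noise we obtain the exact R\'enyi curve for orders $\alpha\ge4/3$, which improves their worst-case bound by a factor of at least $n^2$ (Lemma~\ref{lem:sketch}).
\item We compute the exact worst-case R\'enyi privacy of $(QA^\top+Z)A$ (Lemma~\ref{lem:single}). Keeping $A$ secret gains nothing in the worst case, and the LoRA lemma of \cite{mf} fails at every noise level.
\end{itemize}

\section{Related Work}
The privacy of Gaussian sketches was discovered by Blocki et al.\ \cite{blocki}, who already used perturbation bounds for singular values. It was sharpened in \cite{sheffet,ndis,lev}. In particular, Lev et al.\ \cite{lev} obtained the tight R\'enyi curve when one data vector is zeroed out. Malekmohammadi and Farnadi \cite{mf} allowed any change of bounded Frobenius norm, at the price of dimension-dependent factors.

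The closest work to ours, besides \cite{mf}, is that of Hu et al.\ \cite{hu}. They proved noise-free privacy of $QA^\top A$ for a vector $Q$, under an alignment condition. For matrices, they observed that the symmetry of $A^\top A$ can make neighboring outputs perfectly distinguishable. They then proved amplification bounds for $QA^\top A+\Xi$ and $(Q+\Xi)A^\top A$, with Gaussian $\Xi$. The upper bound in Lemma~\ref{lem:single} conditions on the projection, as their small-rank analysis does, and Proposition~\ref{prop:nec}(a) extends their obstruction. To our knowledge, no valid noise-free guarantee was known for merged matrix-valued updates under general gradient changes.

The algorithms we analyze follow existing ones. Hao et al.\ \cite{flora} identified LoRA with a random projection of gradients and proposed resampling it. ReLoRA \cite{relora} repeatedly merges and re-initializes, and Huh et al.\ \cite{lte} average parallel LoRA heads. The idea of protecting one participant with the randomness of the others appears in federated learning. There, Zhang et al.\ \cite{zhang} proved DP when that randomness is exactly Gaussian with nonsingular covariance. Wishart noise has also been added deliberately to symmetric statistics and to objectives \cite{sheffet,cortild}.

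Our main proof uses tools from Gaussian analysis. The vector field is the standard one of Malliavin calculus \cite{nualart}. Bounding exponential moments of its divergence by a change of variables follows \"Ust\"unel and Zakai \cite{uz}. Bounding the density of a flow by such moments is due to Cruzeiro \cite{cruzeiro}; see also \cite{af}. We add estimates for sums of Wishart terms in which the privacy loss has no factor of the output dimension $nm$, and we use a time-dependent exponent to keep the sharp constant.

\section{Preliminaries}
\paragraph{Basic Notation.}
We write $\|\cdot\|_F$ and $\|\cdot\|_2$ for the Frobenius and spectral norms, and $|\cdot|$ for the Euclidean norm. The space $\R^{n\times m}$ carries the Frobenius inner product. There are $L$ adapters $W=(W_1,\dots,W_L)$ of size $n\times m$, with $n\le m$ and $r\le m$. The loss on a record $x$ is $l(x;W)$.

\paragraph{Differential Privacy.}
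Datasets $\D,\D'$ are neighbors if they differ by replacing one record. A mechanism is $(\epsilon,\delta)$-DP if its output laws on neighbors satisfy $P(S)\le e^\epsilon P'(S)+\delta$ for all events $S$. For $\alpha>1$, it is $(\alpha,\epsilon)$-RDP \cite{mironov} if
\[
D_\alpha(P\|P'):=\frac1{\alpha-1}\log\int\Big(\frac{dP}{dP'}\Big)^\alpha dP'\le\epsilon .
\]
We need a version that discards a rare event, in the spirit of approximate concentrated DP \cite{bs}.

\begin{definition}
We write $D^\delta_\alpha(P\|P')\le\epsilon$ if there is a measure $\tilde P\le P$ of mass at least $1-\delta$ such that $\tilde P\ll P'$ and $\int(d\tilde P/dP')^\alpha dP'\le e^{(\alpha-1)\epsilon}$.
\end{definition}

By the conditional Jensen inequality, this property survives applying the same map to both laws. Markov's inequality for $(d\tilde P/dP')^{\alpha-1}$ under $\tilde P$ shows that it implies, for every $\delta'\in(0,1)$,
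\begin{equation}\label{eq:convert}
P(S)\le\exp\Big(\epsilon+\frac{\log(1/\delta')}{\alpha-1}\Big)P'(S)+\delta+\delta'.
\end{equation}

\section{Dynamics of low-rank adaptation with several heads}
Let $A\in\R^{r\times m}$ have i.i.d.\ $\mathcal N(0,1/r)$ entries, and let $Q$ be the gradient with respect to the adapter. At $B=0$, the gradients with respect to $B$ and $A$ are $QA^\top$ and $0$. One SGD step followed by merging therefore changes the adapter by $-\eta QA^\top A$ \cite{flora}.

We consider $T$ rounds with $K$ such heads per round. The batch schedule is fixed in advance and may be public. Round $t$ uses a set $\mathcal B^t$ of $b$ indices, and each index is used in at most $E$ rounds. Head $k$ receives a subset $\mathcal B^t_k\subseteq\mathcal B^t$, and each index of $\mathcal B^t$ goes to exactly $h$ heads. The case $h=1$ is the usual split into micro-batches. The update is
\begin{equation}\label{eq:update}
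W^{t+1}_\ell=W^t_\ell-\frac\eta K\sum_{k=1}^KQ^t_{k,\ell}\,(A^t_{k,\ell})^\top A^t_{k,\ell},
\qquad
Q^t_{k,\ell}=\frac K{hb}\sum_{i\in\mathcal B^t_k}\nabla_{W_\ell}l(x_i;W^t).
\end{equation}
All matrices $A^t_{k,\ell}$ are independent, and they are discarded after merging. We call $R=Kr$ the \emph{total rank}. Given $W^t$, the expectation of \eqref{eq:update} is an ordinary SGD step on $\mathcal B^t$, and the head gradients do not depend on the projections of round $t$.

We first examine one head, which shows why more are needed.

\section{A single sketch loses its protection when it is merged}
Consider the sketch $\mathcal M(Q)=QA^\top+Z$, where $A$ and $Z$ have independent centered Gaussian entries of variances $\sigma_A^2$ and $\sigma_g^2$. In this section $Q,Q'$ are fixed matrices with
\begin{equation}\label{eq:pair}
\|Q-Q'\|_F\le B_S,\qquad QQ^\top\succeq\lb I,\qquad Q'Q'^\top\succeq\lb I,\qquad \lb>0.
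\end{equation}
Put
\[
\lambda_0=\lb+\frac{\sigma_g^2}{\sigma_A^2},\qquad
\phi_\alpha(t)=\frac r{2(\alpha-1)}\big[\alpha\log(1-t)-\log(1-\alpha t)\big].
\]
When $\|Q\|_F,\|Q'\|_F\le B_F$, the sketching lemma of \cite{mf} gives the bound $\tau\phi_\alpha(1/\Gamma)$. Here $\Gamma=\lambda_0/(2B_FB_S)$, and $\tau\le n$ is the rank of $QQ^\top-Q'Q'^\top$.

\begin{lemma}\label{lem:sketch}
Assume \eqref{eq:pair}.
\begin{enumerate}
\item[(a)] If $\|Q\|_F,\|Q'\|_F\le B_F$ and $1<\alpha<\Gamma$, then $D_\alpha(\mathcal M(Q)\|\mathcal M(Q'))\le\phi_\alpha(1/\Gamma)$.
\item[(b)] Let $t_*=1-(1+B_S/\sqrt{\lambda_0})^{-2}$. If $4/3\le\alpha<1/t_*$, then $D_\alpha(\mathcal M(Q)\|\mathcal M(Q'))\le\phi_\alpha(t_*)$, with no norm bound. For $\sigma_g=0$, some pair satisfying \eqref{eq:pair} attains equality.
\end{enumerate}
\end{lemma}

Part (a) removes $\tau$ for all parameters. When $\sigma_g=0$, the inequality $B_F\ge\sqrt{n\lb}$ gives $1/\Gamma\ge\sqrt n\,t_*$. The power series of $\phi_\alpha$ starts at degree two and has nonnegative coefficients, so part (b) gains a further factor of at least $n$.

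The sketch thus becomes perfectly private as $\lb\to\infty$. The merged update does not.

\begin{lemma}\label{lem:single}
Let $n\ge2$, $\sigma_A^2=1/r$, $\sigma_g>0$ and $Y(Q)=(QA^\top+Z)A$. For every $\lb>0$ and $\alpha>1$,
\begin{equation}\label{eq:single}
\sup D_\alpha\big(Y(Q)\|Y(Q')\big)=-\frac r{2(\alpha-1)}\log\Big(1-\frac{\alpha(\alpha-1)B_S^2}{r\sigma_g^2}\Big).
\end{equation}
The supremum is over pairs satisfying \eqref{eq:pair}, and the right side is $+\infty$ when the argument of the logarithm is not positive. The supremum is the same if $A$ is released as well.
\end{lemma}

\paragraph{Sketch of the proof.} The upper bound reveals $A$. For the lower bound, one very large row of $Q$ exposes a row of $A^\top A$. By symmetry it also exposes a column, which lets the adversary cancel the randomness of the projection in another row of the output.

\medskip
Appendix~\ref{app:single} realizes these pairs by one-step runs of LoRA that satisfy all hypotheses of the LoRA lemma of \cite{mf}. For any fixed $\sigma_g\ge0$, the bound claimed there tends to zero along these runs, while the true divergence does not. A valid guarantee of that kind therefore requires a change in the algorithm or in the hypotheses.

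\section{Merging independent sketches injects noise in every direction}
Fix a round and a layer, and write $Y=\frac1K\sum_kQ_kA_k^\top A_k$. Then $RY$ is a sum of $R$ independent terms $Q_kaa^\top$ with $a\sim\mathcal N(0,I_m)$. For $H\in\R^{n\times m}$ we have $\langle H,Qaa^\top\rangle=\frac12a^\top(Q^\top H+H^\top Q)a$. Since $\operatorname{Var}(a^\top Sa)=2\|S\|_F^2$ for symmetric $S$,
\begin{equation}\label{eq:var}
\operatorname{Var}\langle H,Y\rangle=\frac1R\cdot\frac1{2K}\sum_{k=1}^K\|Q_k^\top H+H^\top Q_k\|_F^2 .
\end{equation}
The entrywise variances computed in \cite{mf} correspond to elementary matrices $H$. Privacy is governed by the worst $H$.

\begin{definition}
The tuple $(Q_1,\dots,Q_K)$ is \emph{$(q,\lb)$-spread} if $\|Q_k\|_2\le q$ for all $k$ and
\[
\frac1{2K}\sum_{k=1}^K\|Q_k^\top H+H^\top Q_k\|_F^2\ge\lb\|H\|_F^2\qquad\text{for all }H\in\R^{n\times m}.
\]
\end{definition}

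The second condition says that the covariance of $Y$ is at least $(\lb/R)I$. The identity $\frac12\|X+X^\top\|_F^2=\|X\|_F^2+\tr X^2$ gives two examples.
\begin{itemize}
\item Suppose each $Q_k$ has rank one, as the gradient of a linear layer on one input does. Then $\tr(Q_k^\top H)^2=(\tr Q_k^\top H)^2\ge0$. So the ordinary eigenvalue bound $\frac1K\sum_kQ_kQ_k^\top\succeq\lb I$ suffices.
\item Suppose the $Q_k$ are independent and uniform among matrices with orthonormal rows. Then $\frac12\|Q_k^\top H+H^\top Q_k\|_F^2$ has mean $(1+1/m)\|H\|_F^2$ and is at most $2\|H\|_F^2$. By Lemma~\ref{lem:tail}, the tuple is $(1,\frac12)$-spread with probability at least $1-nme^{-K/16}$. So $q^2/\lb$ can be an absolute constant.
\end{itemize}

Both a nonsingular covariance and a large total rank are needed.

\begin{proposition}\label{prop:nec}
\leavevmode
\begin{enumerate}
\item[(a)] If the covariance of $Y$ is singular, then an arbitrarily small change of $Q_1$ produces a law that is mutually singular with that of $Y$. This is always the case when $K=1$ and $n\ge2$.
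\item[(b)] If $R<n$, then every nonempty open set of tuples contains two arbitrarily close tuples that differ in one head and give mutually singular laws.
\end{enumerate}
\end{proposition}

In the other direction, the next lemma is the core of the paper. For noise $\mathcal N(0,\sigma^2I)$, a shift of norm $\mu\sigma$ has R\'enyi divergence $\alpha\mu^2/2$. Sums of Wishart terms do almost as well.

\begin{lemma}\label{lem:shift}
Let $F=\sum_{i=1}^NQ_ia_ia_i^\top$, where the $a_i\sim\mathcal N(0,I_m)$ are independent and the $Q_i\in\R^{n\times m}$ are fixed with $\|Q_i\|_2\le q$. Let $0<\zeta\le1/4$ and $\nu\ge1$. Suppose the covariance $\Sigma$ of $F$ satisfies $\Sigma\succeq\sigma^2I$, where $\sigma>0$ and
\[
\sigma^2\ge4(m+32)\nu q^2/\zeta^2 .
\]
Then for every fixed $\Delta$ with $\|\Delta\|_F\le\mu\sigma$ and every $1<\alpha\le\sqrt{8\nu}/\mu$,
\[
D_\alpha^{\,nme^{-\nu}}(F+\Delta\,\|\,F)\le\frac{\alpha\mu^2}{2(1-\zeta)^6}.
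\]
\end{lemma}

\paragraph{Sketch of the proof.} We do not approximate $F$ by a Gaussian. Instead, we move the vector $a=(a_1,\dots,a_N)$ along a flow that increases $F$ by exactly $\Delta$. Matrix concentration shows that the whitened Jacobian of $F$ has no small singular value, so the movement is small. The privacy loss is bounded by the change of Gaussian measure along the flow. We control this change through the Frobenius norm of the derivative of the vector field. Appendix~\ref{app:shift} has the details.

\section{Merged LoRA provides DP without additive noise}
We now state the main result.

\begin{theorem}\label{thm:main}
Assume $\|\nabla_{W_\ell}l(x;W)\|_F\le C$ for all $x$, $W$ and $\ell$. Fix $q,\lb>0$, $\delta\in(0,1)$ and $\zeta\in(0,1/4]$. Put
\[
\nu=\log\frac{2EL(nm+2)}\delta,\qquad
\omega=\Big(1+\sqrt{\frac{2\nu}{hr}}\Big)\Big(1+\frac{\sqrt m+\sqrt{2\nu}}{\sqrt{hr}}\Big),
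\]
\begin{equation}\label{eq:rho}
\rho=\frac{\omega^2}{(1-\zeta)^7}\cdot\frac{2ELRC^2}{b^2\lb},\qquad
\epsilon=\rho+2\sqrt{\rho\log(2/\delta)} .
\end{equation}
Suppose that $\rho\le EL\nu$ and
\begin{equation}\label{eq:rank}
R\ge\frac{q^2}{\lb}\max\Big\{\frac{6(m+32)\nu}{\zeta^2},\ \frac{2hr}\zeta\Big\}.
\end{equation}
Let $\D$ be a dataset on which, with probability at least $1-\delta_0$, the head gradients of \eqref{eq:update} are $(q,\lb)$-spread in every round and layer. Then for every neighbor $\D'$ and every event $S$,
\[
\Pr\nolimits_{\D}\big[(W^1,\dots,W^T)\in S\big]\le e^\epsilon\Pr\nolimits_{\D'}\big[(W^1,\dots,W^T)\in S\big]+\delta+\delta_0 .
\]
In particular, the trajectory is $(\epsilon,\delta+\delta_0)$-DP on the class of such datasets.
\end{theorem}

\paragraph{Sketch of the proof.} In each round we condition on the projections of the $h$ heads that see the replaced record. The replacement then shifts the update by a fixed matrix, and the other heads hide this shift by Lemma~\ref{lem:shift}. The projections are fresh in each round and layer, so the bounds compose adaptively.

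\medskip
For comparison, DPSGD on the same schedule, with noise variance $\lb/R$ per entry of the batch gradient, is $(\alpha,\alpha\rho_0)$-RDP with $\rho_0=2ELRC^2/(b^2\lb)$. Our $\rho$ equals $\omega^2(1-\zeta)^{-7}\rho_0$. This factor is bounded by an absolute constant when $hr\ge m+\nu$, and it can be made to tend to one as $h$ and $K/h$ grow.

As anticipated in \cite{mf}, larger batches and smaller ranks give more privacy. This holds only down to a threshold. For $n=m$, $h=1$ and bounded $q^2/\lb$, condition \eqref{eq:rank} is met with $R=O(n\nu)$, while Proposition~\ref{prop:nec}(b) rules out $R<n$. The constant in the guarantee is also sharp.

\begin{proposition}\label{prop:tight}
For every $n$, $m$ and $r$, Theorem~\ref{thm:main} becomes false if the factor $2$ in the definition of $\rho$ is replaced by a smaller constant.
\end{proposition}

Finally, the heads need not run in parallel. In the \emph{sequential variant}, each head's update is merged at once, and the next head computes its gradient at the new weights. For $h=1$ and equal micro-batches, this is SGD with batch size $b/K$ and step size $\eta/K$, with LoRA merged and re-initialized after every step.

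\begin{corollary}\label{cor:seq}
In the setting of Theorem~\ref{thm:main}, let $l$ be $\beta$-smooth in $W$. Consider the datasets whose head gradients are $(q,\lb)$-spread at every $W$, in every round and layer. There is a constant $c$, depending only on $n,m,L,K,r,C,\lb,\nu$, with the following property. If $c\eta\beta\le1$, then the weights of the sequential variant at the ends of all rounds are jointly $(\epsilon',2e^{\epsilon'}\delta)$-DP on these datasets, where $\epsilon'=\epsilon+cE\eta\beta$.
\end{corollary}

\section{Conclusion}
The randomness of a single LoRA projection does not protect the merged weights. Many independent projections do, provided the gradients are spread, and they can match the Gaussian mechanism.

The result has limitations. Like the noise-free statements of \cite{mf,hu}, it depends on a condition on the data, which we have not measured on real models. Condition \eqref{eq:rank} calls for many heads, and only merged weights may be released. For $h=1$ the factor $\omega^2$ is at least $m/r$, and we do not know whether this is necessary. The constant in Corollary~\ref{cor:seq} is not explicit. Lemmas~\ref{lem:sketch} and~\ref{lem:single} assume that $Q$ does not depend on $A$, which covers one step or a linear loss, but not general training with a frozen $A$.

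\begin{thebibliography}{99}\small
\bibitem{abadi} M. Abadi et al. Deep learning with differential privacy. \emph{CCS}, 2016.
\bibitem{af} L. Ambrosio and A. Figalli. On flows associated to Sobolev vector fields in Wiener spaces: an approach \`a la DiPerna--Lions. \emph{J. Funct. Anal.} 256, 2009.
\bibitem{blocki} J. Blocki, A. Blum, A. Datta and O. Sheffet. The Johnson--Lindenstrauss transform itself preserves differential privacy. \emph{FOCS}, 2012.
\bibitem{bs} M. Bun and T. Steinke. Concentrated differential privacy: simplifications, extensions, and lower bounds. \emph{TCC}, 2016.
\bibitem{cortild} D. Cortild and C. Cartis. Quadratic objective perturbation: curvature-based differential privacy. arXiv:2605.05905.
\bibitem{cruzeiro} A. B. Cruzeiro. \'Equations diff\'erentielles sur l'espace de Wiener et formules de Cameron--Martin non-lin\'eaires. \emph{J. Funct. Anal.} 54, 1983.
\bibitem{ds} K. Davidson and S. Szarek. Local operator theory, random matrices and Banach spaces. \emph{Handbook of the Geometry of Banach Spaces} I, 2001.
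\bibitem{veh} T. van Erven and P. Harremo\"es. R\'enyi divergence and Kullback--Leibler divergence. \emph{IEEE Trans. Inf. Theory} 60, 2014.
\bibitem{flora} Y. Hao, Y. Cao and L. Mou. Flora: low-rank adapters are secretly gradient compressors. \emph{ICML}, 2024.
\bibitem{lora} E. Hu et al. LoRA: low-rank adaptation of large language models. \emph{ICLR}, 2022.
\bibitem{hu} Y. Hu, J. D\"ungler, B. Sch\"olkopf and A. Sanyal. LoRA and privacy: when random projections help (and when they don't). arXiv:2601.21719.
\bibitem{lte} M. Huh, B. Cheung, J. Bernstein, P. Isola and P. Agrawal. Training neural networks from scratch with parallel low-rank adapters. arXiv:2402.16828.
\bibitem{lev} O. Lev, V. Srinivasan, M. Shenfeld, K. Ligett, A. Sekhari and A. Wilson. The Gaussian mixing mechanism: R\'enyi differential privacy via Gaussian sketches. arXiv:2505.24603.
\bibitem{relora} V. Lialin et al. ReLoRA: high-rank training through low-rank updates. \emph{ICLR}, 2024.
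\bibitem{ndis} Y. Lu, M. Magdon-Ismail, Y. Wei and V. Zikas. The normal distributions indistinguishability spectrum and its application to privacy-preserving machine learning. arXiv:2309.01243.
\bibitem{mf} S. Malekmohammadi and G. Farnadi. LoRA provides differential privacy by design via random sketching. arXiv:2409.17538.
\bibitem{mironov} I. Mironov. R\'enyi differential privacy. \emph{CSF}, 2017.
\bibitem{mirsky} L. Mirsky. Symmetric gauge functions and unitarily invariant norms. \emph{Quart. J. Math.} 11, 1960.
\bibitem{nualart} D. Nualart. \emph{The Malliavin Calculus and Related Topics}. Springer, 2006.
\bibitem{sheffet} O. Sheffet. Old techniques in differentially private linear regression. \emph{ALT}, 2019.
\bibitem{tropp} J. Tropp. User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12, 2012.
\bibitem{uz} A. S. \"Ust\"unel and M. Zakai. \emph{Transformation of Measure on Wiener Space}. Springer, 2000.
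\bibitem{zhang} J. Zhang, K. Psounis and S. Avestimehr. Differentially private federated learning without noise addition: when is it possible? arXiv:2405.04551.
\end{thebibliography}

\appendix
\section{Useful results}

\begin{lemma}[R\'enyi divergence \cite{veh}]\label{lem:renyi}
$D_\alpha$ is additive over products and does not increase under measurable maps. On Euclidean spaces it is jointly lower semicontinuous for weak convergence. Moreover, for $\alpha t<1$,
\[
D_\alpha\big(\mathcal N(v,\sigma^2I)\|\mathcal N(0,\sigma^2I)\big)=\frac{\alpha|v|^2}{2\sigma^2},\qquad
D_\alpha\big(\mathcal N(0,1)\|\mathcal N(0,1-t)\big)=\frac{\phi_\alpha(t)}r .
\]
\end{lemma}

\begin{lemma}[Mirsky \cite{mirsky}]\label{lem:mirsky}
The ordered singular values of two matrices of equal size satisfy $\sum_i(s_i(X)-s_i(X'))^2\le\|X-X'\|_F^2$.
\end{lemma}

\begin{lemma}[Gaussian concentration; see \cite{ds}]\label{lem:conc}
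Let $G$ be a standard Gaussian $p\times m$ matrix. Then $\Ex\|G\|_2\le\sqrt p+\sqrt m$. If $f$ is $1$-Lipschitz for the Frobenius norm, then $\Pr[f(G)>\Ex f(G)+\sqrt{2\nu}]\le e^{-\nu}$.
\end{lemma}

\begin{lemma}[A matrix lower tail]\label{lem:tail}
Let $X_i$ be independent positive semidefinite $d\times d$ matrices with $\sum_i\Ex X_i=I$ and $\Ex X_i^2\preceq v\,\Ex X_i$. Then $\Pr[\lambda_{\min}(\sum_iX_i)\le1-\zeta]\le d\,e^{-\zeta^2/(2v)}$ for $\zeta>0$.
\end{lemma}

\begin{proof}
For $t>0$ we have $e^{-tX_i}\preceq I-tX_i+t^2X_i^2/2$. Hence
\[
\log\Ex e^{-tX_i}\preceq\Ex e^{-tX_i}-I\preceq-(t-t^2v/2)\,\Ex X_i .
\]
Independent symmetric matrices $Y_i$ satisfy $\Ex\tr\exp\sum_iY_i\le\tr\exp\sum_i\log\Ex e^{Y_i}$ \cite[Lemma 3.4]{tropp}. By Markov's inequality and monotonicity of the trace exponential, the probability is at most $d\,e^{t(1-\zeta)-t+t^2v/2}$. Take $t=\zeta/v$.
\end{proof}

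\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:shift}}\label{app:shift}
Let $d=nm$, and let $\gamma$ be the standard Gaussian law of $a=(a_1,\dots,a_N)\in\R^{Nm}$. We may assume $de^{-\nu}<1$.

\paragraph{Step 1: whitening.}
Identify $\R^{n\times m}$ with $\R^d$ and put
\[
\hat F=(2\Sigma)^{-1/2}F,\qquad g=(2\Sigma)^{-1/2}\Delta,\qquad\xi=\sqrt2\,q/\sigma .
\]
The hypotheses give $|g|\le\mu/\sqrt2$, $\alpha|g|\le2\sqrt\nu$ and $\xi^2\le\zeta^2/(2(m+32)\nu)$. Hence
\begin{equation}\label{eq:small}
(m+2)\xi^2\le\frac{\zeta^2}{2\nu},\qquad\alpha\xi|g|\le\frac\zeta4 .
\end{equation}
For $y\in\R^d$ let $H=(2\Sigma)^{-1/2}y$. Let $S_y$ be the block-diagonal matrix with blocks $S_y^{(i)}=Q_i^\top H+H^\top Q_i$. Then $\langle y,\hat F(a)\rangle=\frac12a^\top S_ya$. Comparing the variances of the two sides gives the first of the relations
\[
\|S_y\|_F=|y|,\qquad\|S_y\|_2\le2q\|H\|_F\le\xi|y| .
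\]
The Jacobian $J_a$ of $\hat F$ at $a$ satisfies $\langle y,J_av\rangle=a^\top S_yv$. Thus $J_a$ is linear in $a$, and
\begin{equation}\label{eq:J}
J_a^\top y=S_ya,\qquad J_av=J_va,\qquad\|J_v\|_2\le\xi|v|,\qquad\|J_v\|_F^2\le m\xi^2|v|^2 .
\end{equation}
The last bound holds because each of the $m$ columns of $J_v$ in block $i$ has norm at most $\xi|v_i|$. By \eqref{eq:J}, the function $s(a)=\min_{|y|=1}|J_a^\top y|$ is $\xi$-Lipschitz.

\paragraph{Step 2: the Jacobian has no small singular value.}
Write $J_aJ_a^\top=\sum_iX_i$, where $y^\top X_iy=|S_y^{(i)}a_i|^2$. The $X_i$ are independent, $\sum_i\Ex X_i=I$, and $X_i^2\preceq\xi^2|a_i|^2X_i$. Since $\Ex[|a_i|^2a_ia_i^\top]=(m+2)I$, we get $\Ex X_i^2\preceq(m+2)\xi^2\,\Ex X_i$. Lemma~\ref{lem:tail} and \eqref{eq:small} give $\gamma(s^2\le1-\zeta)\le de^{-\nu}$. Define
\[
\Omega_0=\{s>1-0.6\zeta\},\qquad\Omega=\{s>1-\zeta\}.
\]
As $(1-0.6\zeta)^2\le1-\zeta$, we have $\gamma(\Omega_0)\ge1-de^{-\nu}$.

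\paragraph{Step 3: a vector field that shifts the output.}
On $\{s>0\}$ define the smooth maps
\[
J_a^+=J_a^\top(J_aJ_a^\top)^{-1},\qquad y(a)=(J_aJ_a^\top)^{-1}g,\qquad V(a)=J_a^+g=S_{y(a)}a .
\]
Then $J_aV=g$, $|y|\le|g|/s^2$ and $|V|\le|g|/s$. Differentiating $J_aJ_a^\top y=g$ in a direction $v$ and using \eqref{eq:J} gives
\[
Dy[v]=-(J_aJ_a^\top)^{-1}(J_Vv+J_aS_yv).
\]
Since $DV[v]=S_yv+J_a^\top Dy[v]$, we obtain
\[
DV=(I-J_a^+J_a)S_y-J_a^+J_V .
\]
The matrix $I-J_a^+J_a$ is the orthogonal projector onto $\ker J_a$, so the two terms have orthogonal ranges. With $\|J_a^+\|_2=1/s$, this yields
\begin{equation}\label{eq:DV}
\|DV\|_F^2\le(1+m\xi^2)\frac{|g|^2}{s^4},\qquad\|DV\|_2\le\frac{\sqrt2\,\xi|g|}{s^2}.
\end{equation}

\paragraph{Step 4: exponential moments of the divergence.}
Put $\psi(a)=\langle a,V(a)\rangle-\tr DV(a)$ and $\kappa=\mu^2/(2(1-\zeta)^6)$. We claim that
\begin{equation}\label{eq:mgf}
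\int_\Omega e^{t\psi}\,d\gamma\le e^{\kappa t^2}\qquad(0<t\le\alpha).
\end{equation}
By \eqref{eq:small} and \eqref{eq:DV}, on $\{s\ge2/3\}$ we have $t\|DV\|_2\le\frac{9\sqrt2}{16}\zeta<\zeta$.

The map $a\mapsto a-tV(a)$ is injective on $\Omega$. Indeed, suppose $a,a'\in\Omega$ have the same image. Since $|V|\le\frac43|g|$ on $\Omega$, every point of the segment $[a,a']$ is within $\frac43t|g|$ of an endpoint. So $s\ge1-\zeta-\zeta/3\ge2/3$ on the segment. It follows that $|a-a'|=t|V(a)-V(a')|\le\zeta|a-a'|$, and hence $a=a'$.

For $k\ge2$ we have $|\tr X^k|\le\|X\|_F^2\|X\|_2^{k-2}$. If $\|X\|_2\le\zeta$, the power series of the logarithm therefore gives
\[
\log\det(I-X)\ge-\tr X-\frac{\|X\|_F^2}{2(1-\zeta)} .
\]
The image of $\Omega$ has Gaussian measure at most one. Changing variables,
\begin{align*}
1&\ge\int_\Omega e^{t\langle a,V\rangle-t^2|V|^2/2}\det(I-tDV)\,d\gamma\\
&\ge\int_\Omega\exp\Big(t\psi-\frac{t^2}2\Big[|V|^2+\frac{\|DV\|_F^2}{1-\zeta}\Big]\Big)d\gamma .
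\end{align*}
By \eqref{eq:DV} and $1+m\xi^2\le(1-\zeta)^{-1}$, the bracket is at most $2|g|^2(1-\zeta)^{-6}\le2\kappa$. This proves \eqref{eq:mgf}.

\paragraph{Step 5: the flow.}
Let $\Phi_u$ be the flow of $V$, started in $\Omega_0$. While a trajectory is in $\Omega$, the value of $s$ falls at rate at most $\frac43\xi|g|\le\zeta/3<0.4\zeta$. So the trajectory exists and stays in $\Omega$ for $0\le u\le1$. Each $\Phi_u$ is a diffeomorphism onto its image. Since $J_aV=g$,
\begin{equation}\label{eq:flow}
\hat F(\Phi_1(a))=\hat F(a)+g .
\end{equation}
Let $U$ be the intersection of $\Omega_0$ with a large open ball. By Liouville's formula, the image of $\gamma|_U$ under $\Phi_u$ has a density $f_u$ with respect to $\gamma$ given by
\[
f_u(\Phi_u(a))=\exp\int_0^u\psi(\Phi_w(a))\,dw\qquad(a\in U).
\]
This density vanishes outside $\Phi_u(U)\subseteq\Omega$. Put $\theta=\alpha-1$ and, for $0<u\le1$,
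\[
\Lambda(u)=\log\int f_u^{1+\theta/u}\,d\gamma=\log\int_U\exp\Big(\frac\theta u\int_0^u\psi\circ\Phi_w\,dw\Big)d\gamma .
\]
The function $\Lambda$ is bounded, because the trajectories from $U$ stay in a compact subset of $\{s>0\}$.

We now use convexity of $X\mapsto\log\int_Ue^Xd\gamma$. We then apply H\"older's inequality with exponents $(w+\theta)/w$ and $(w+\theta)/\theta$, together with \eqref{eq:mgf} at $t=w+\theta\le\alpha$. This gives
\[
\Lambda(u)\le\frac1u\int_0^u\log\Big(\int_\Omega f_we^{\theta\psi}d\gamma\Big)dw
\le\frac1u\int_0^u\Big[\frac w{w+\theta}\Lambda(w)+\kappa\theta(w+\theta)\Big]dw .
\]
In terms of $\chi(u)=\Lambda(u)-\kappa\theta(u+\theta)$, this reads
\[
\chi(u)\le\frac1u\int_0^u\frac w{w+\theta}\,\chi(w)\,dw\le\frac1\alpha\max\{\sup\chi,0\}.
\]
Since $\chi$ is bounded and $\alpha>1$, it follows that $\chi\le0$. Hence $\int f_1^\alpha\,d\gamma\le e^{\kappa\alpha(\alpha-1)}$. By monotone convergence, the same holds with $U=\Omega_0$.

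Finally, apply $\hat F$ to the measures $f_1\gamma$ and $\gamma$. By \eqref{eq:flow}, the first becomes the law of $\hat F(a)+g$ restricted to the event $a\in\Omega_0$. The second becomes the law of $\hat F$. The $\alpha$-th moment of the density does not increase, and undoing the whitening finishes the proof. \qed

\subsection{Proof of Theorem~\ref{thm:main}}
Let $\D$ and $\D'$ differ at index $i$, and set $\alpha=1+\sqrt{\log(2/\delta)/\rho}$.

\paragraph{One layer of one round.}
Fix a round with $i\in\mathcal B^t$, and fix weights $W^t$ at which the head gradients of $\D$ are spread in all layers. Fix a layer, and let $\mathcal I$ be the set of $h$ heads that receive $i$. The other heads have the same gradients under both datasets. Write
\[
RY=F+r\sum_{k\in\mathcal I}Q_kA_k^\top A_k,\qquad F=r\sum_{k\notin\mathcal I}Q_kA_k^\top A_k .
\]
The matrix $F$ has the form required by Lemma~\ref{lem:shift}. By \eqref{eq:var}, the covariance of $RY$ is at least $R\lb I$, and each of the $hr$ omitted terms has covariance at most $2q^2I$. So \eqref{eq:rank} shows that $F$ has covariance at least $\sigma^2I$, where
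\[
\sigma^2=(1-\zeta)R\lb\ge4(m+32)\nu q^2/\zeta^2 .
\]

Let $G$ be the difference between the gradients of the two versions of record $i$, so that $\|G\|_F\le2C$. Stack the matrices $h^{-1/2}A_k$ for $k\in\mathcal I$ into $\bar A\in\R^{hr\times m}$. Its entries are i.i.d.\ $\mathcal N(0,1/(hr))$. The values of $RY$ under the two datasets differ by
\[
\Delta=\frac Rb\,G\bar A^\top\bar A .
\]
We have $\Ex\|G\bar A^\top\|_F^2=\|G\|_F^2$. By Lemma~\ref{lem:conc}, except with probability $2e^{-\nu}$,
\[
\|G\bar A^\top\|_F\le2C\Big(1+\sqrt{\frac{2\nu}{hr}}\Big),\qquad\|\bar A\|_2\le1+\frac{\sqrt m+\sqrt{2\nu}}{\sqrt{hr}} .
\]
On this event, $\|\Delta\|_F\le\mu\sigma$ with $\mu=2RC\omega/(b\sigma)$. By \eqref{eq:rho}, $\mu^2/(2(1-\zeta)^6)=\rho/(EL)$. Therefore $\mu^2\le2\min\{\nu,\rho\}$, and
\[
\alpha\mu\le\sqrt{2\nu}+\sqrt{2\log(2/\delta)}\le\sqrt{8\nu}.
\]
The matrix $\bar A$ is independent of $F$ and has the same law under both datasets. Apply Lemma~\ref{lem:shift} conditionally on $\bar A$, integrate over the event above, and then drop $\bar A$ from the output. Writing $Y'$ for the update under $\D'$, we get
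\[
D_\alpha^{(nm+2)e^{-\nu}}(Y\|Y')\le\frac{\alpha\rho}{EL}.
\]

\paragraph{Composition.}
Let $P_t$ and $P'_t$ be the transition kernels of round $t$ under $\D$ and $\D'$. We define sub-probability kernels $\tilde P_t\le P_t$ as follows.
\begin{itemize}
\item If $i\notin\mathcal B^t$, take $\tilde P_t=P_t=P'_t$.
\item If $i\in\mathcal B^t$ and the gradients of $\D$ at $W^t$ are not all spread, take $\tilde P_t=0$.
\item Otherwise the layers are independent given $W^t$, and we take the product of the measures constructed above. Its mass is at least $1-L(nm+2)e^{-\nu}=1-\delta/(2E)$, and $\int(d\tilde P_t/dP'_t)^\alpha dP'_t\le e^{\alpha(\alpha-1)\rho/E}$.
\end{itemize}
These kernels are measurable, since each discards an event given by explicit inequalities in the weights and the projections.

Chaining the kernels gives the law $\tilde P$ of the trajectory on $\D$, restricted to the event that nothing is discarded. At most $E$ rounds use $i$, so $\tilde P$ has mass at least $1-\delta_0-\delta/2$. Its density with respect to the law $P'$ on $\D'$ is the product of the one-round densities. Integrating from the last round backwards gives $\int(d\tilde P/dP')^\alpha dP'\le e^{\alpha(\alpha-1)\rho}$. Now apply \eqref{eq:convert} with $\delta'=\delta/2$, and note that $\alpha\rho+\log(2/\delta)/(\alpha-1)=\epsilon$. \qed

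\subsection{Proof of Corollary~\ref{cor:seq}}
In this proof, $c$ denotes constants depending only on the listed parameters, and $\eta\beta\le1$. We first compare one sequential round with one parallel round, on the same dataset and from the same weights $W$.

Let $a$ collect the standardized Gaussian entries of the round, and let $\gamma$ be its law. In each layer, whiten $RY$ as in Appendix~\ref{app:shift}, now using all heads and $\sigma^2=R\lb$. Let $\hat F(a)$ be the concatenation over layers, and let $s(a)$ be the least singular value of its block-diagonal Jacobian $J_a$. By Steps 1 and 2, $s$ is $1$-Lipschitz and $\gamma(s\le3/4)\le Lnme^{-\nu}$. Choose $\varrho$ with $\gamma(|a|\ge\varrho)=e^{-\nu}$ and put
\[
O_j=\{s>(3-j)/4,\ |a|<\varrho+j\},\qquad j=0,1,2 .
\]
Then $\gamma(O_0)\ge1-\delta/(2E)$.

\paragraph{The sequential round is a small perturbation.}
Write the sequential weights after $k$ heads as $W+\eta U_k(a)$. In each layer,
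\[
U_k=U_{k-1}-K^{-1}Q_k(W+\eta U_{k-1})A_k^\top A_k .
\]
The map $Q_k$ is bounded by $KC$ and is $K\beta$-Lipschitz. By induction, $U_k$ is bounded by $c$ and is $c$-Lipschitz on $\{|a|\le\varrho+2\}$. Hence $Q_k(W+\eta U_{k-1})-Q_k(W)$ has size and Lipschitz constant at most $c\eta\beta$ there. So a single invertible affine map sends the parallel output to $\hat F(a)$ and the sequential output to $\hat F(a)+\mathcal R(a)$, where $\mathcal R$ has size and Lipschitz constant at most $c\eta\beta$ on this ball.

\paragraph{Absorbing the perturbation.}
Let $\Phi^g$ be the time-one flow of $a\mapsto J_a^+g$. On $\{s\ge1/8,\ |a|\le\varrho+3\}$, the matrix $J_a^+$ and its derivative are bounded by $c$. Let $a\in O_2$ and $|g|\le1/c$. By Gr\"onwall's inequality, $\Phi^g(a)-a$ and its $a$-derivative are at most $c|g|$, and its $g$-derivative is at most $c$.

Set $\Psi(a)=\Phi^{\mathcal R(a)}(a)$. Then $\hat F\circ\Psi=\hat F+\mathcal R$. On $O_2$, the map $\Psi-\mathrm{id}$ has size and local Lipschitz constant at most $c\eta\beta$, which we may assume is at most $1/10$.

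The segment argument of Step 4 shows that $\Psi$ is injective on $O_1$. For $z\in O_0$, the closed ball of radius $1/10$ around $z$ lies in $O_1$, and $a\mapsto z-(\Psi(a)-a)$ is a contraction of this ball. Hence $O_0\subseteq\Psi(O_1)$. Almost everywhere on $O_1$,
\[
\Big|\tfrac12|a|^2-\tfrac12|\Psi(a)|^2+\log\det D\Psi(a)\Big|\le\epsilon_1:=c\eta\beta .
\]
The change-of-variables formula for Lipschitz maps now gives, for all events $S$,
\begin{align*}
\gamma(O_1\cap\{\hat F+\mathcal R\in S\})&\le e^{\epsilon_1}\gamma(\hat F\in S),\\
\gamma(O_0\cap\{\hat F\in S\})&\le e^{\epsilon_1}\gamma(\hat F+\mathcal R\in S).
\end{align*}

\paragraph{A hybrid run.}
Define a hybrid run that is parallel in the rounds using the replaced index and sequential in all others. Chaining the last two bounds over at most $E$ rounds shows that, on each dataset, the sequential and hybrid runs satisfy the $(E\epsilon_1,\delta/2)$-DP inequality in both directions.

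The proof of Theorem~\ref{thm:main} applies to the hybrid runs with $\delta_0=0$. Indeed, all it needs from the other rounds is that their kernels agree on $\D$ and $\D'$. Combining the three comparisons gives privacy loss $\epsilon'=\epsilon+2E\epsilon_1$, with additive term
\[
\delta/2+e^{E\epsilon_1}\delta+e^{E\epsilon_1+\epsilon}\delta/2\le2e^{\epsilon'}\delta .
\]
This completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:nec}}
(a) By \eqref{eq:var}, some $H\ne0$ satisfies $Q_k^\top H+H^\top Q_k=0$ for all $k$. Then $\langle H,Y\rangle=0$ identically. After replacing $Q_1$ by $Q_1+tH$ with $t>0$, this statistic equals $(t/K)\|HA_1^\top\|_F^2$, which is positive almost surely. For $K=1$ and $n\ge2$, take $H=XQ_1$ with $X$ skew-symmetric and $XQ_1\ne0$. If $Q_1=0$, any $H\neq0$ will do.

(b) Fix a tuple $Q$ in the open set, and write $Y_Q(A)$ for its update. This is a polynomial map on $\R^{Rm}$, so the Zariski closure of its image has dimension at most $Rm$. The matrices of rank $R$ form a manifold of dimension $R(m+n-R)>Rm$. Hence some polynomial $p$ vanishes on the image of $Y_Q$ but not at some matrix of rank $R$.

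Every matrix of rank $R$ can be written as $\frac1K\sum_kB_kA_k$ with each $A_k$ of full row rank, and then $B_k=Q'_kA_k^\top$ can be solved for $Q'_k$. So the polynomial $(Q',A)\mapsto p(Y_{Q'}(A))$ is nonzero. Consequently there are tuples $Q'$ arbitrarily close to $Q$ with $p\circ Y_{Q'}\not\equiv0$.

Change $Q$ into $Q'$ one head at a time. At some step, $p\circ Y$ passes from the zero polynomial to a nonzero one. The event $\{p(Y)=0\}$ has probability one before that step and probability zero after it. \qed

\subsection{Proof of Proposition~\ref{prop:tight}}
Take $T=E=L=1$ and $l(x;W)=\langle x,W\rangle$ with $\|x\|_F\le C$. Let $b$ be a multiple of $nm$. Let $\D$ consist of $b$ records, with each matrix $Ce_ie_j^\top$ appearing equally often, and let $\D'$ flip the sign of one record. Take $h=b$ and $K=b^2$, with one record per head. Then $Q_k$ is that record and $R=rb^2$.

For $Q_k=\pm Ce_ie_j^\top$ we have $\frac12\|Q_k^\top H+H^\top Q_k\|_F^2=C^2(|H^\top e_i|^2+H_{ij}^2)$. So under both datasets the covariance of $Y$ is exactly $(\lb/R)I$, with $\lb=C^2(m+1)/(nm)$, and we may take $q=C$. The two means of $\sqrt R\,Y$ are at distance $2C\sqrt r$.

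Let $b\to\infty$. By the central limit theorem, after a common centering and scaling, the coordinate of $Y$ affected by the flip converges to $\mathcal N(\sqrt{2\rho_0},1)$ under $\D$ and to $\mathcal N(0,1)$ under $\D'$. Here $\rho_0=2rC^2/\lb$. Consider the half-line that has probability $2\delta$ under the first limit. The DP inequality on this half-line requires
\begin{equation}\label{eq:lower}
\epsilon\ge(2-o(1))\sqrt{\rho_0\log(1/\delta)}\qquad(\delta\to0).
\end{equation}
On the other hand, fix $\zeta$ and a sufficiently small $\delta$. All hypotheses of the theorem hold for large $b$, and $\omega\to1$. If the factor $2$ could be replaced by $2c_0$ with $c_0<1$, the guarantee would pass to the limit with $\rho=c_0(1-\zeta)^{-7}\rho_0$. For small $\zeta$ this is less than $\rho_0$, which contradicts \eqref{eq:lower}. \qed

\subsection{Proof of Lemma~\ref{lem:sketch}}
Put $s=\sigma_g/\sigma_A$, $\Sigma=QQ^\top+s^2I$ and $\Sigma'=Q'Q'^\top+s^2I$. Both matrices are at least $\lambda_0I$. The $r$ columns of the two sketches are i.i.d.\ centered Gaussian vectors with covariances $\sigma_A^2\Sigma$ and $\sigma_A^2\Sigma'$. Let $t_i$ be the eigenvalues of $I-\Sigma^{-1/2}\Sigma'\Sigma^{-1/2}$. Simultaneous diagonalization and Lemma~\ref{lem:renyi} give $D_\alpha=\sum_i\phi_\alpha(t_i)$, provided that $\alpha t_i<1$ for all $i$.

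(a) Since $\Sigma-\Sigma'=Q(Q-Q')^\top+(Q-Q')Q'^\top$, we have $\|\Sigma-\Sigma'\|_F\le2B_FB_S$. Hence $\sum_it_i^2\le\Gamma^{-2}$, and so $\sum_i|t_i|^k\le\Gamma^{-k}$ for all $k\ge2$. The claim follows from the expansion
\[
\phi_\alpha(t)=\frac r{2(\alpha-1)}\sum_{k\ge2}\frac{\alpha^k-\alpha}k\,t^k .
\]

(b) Put $u=B_S/\sqrt{\lambda_0}$ and $\theta=\alpha-1\ge1/3$. The condition $\alpha t_*<1$ is equivalent to $\theta u(2+u)<1$, and so it implies $u<1$.

The matrix $\Sigma'^{-1/2}[Q',sI]$ has all singular values equal to $1$. The matrix $\Sigma'^{-1/2}[Q,sI]$ has singular values $1+z_i:=(1-t_i)^{-1/2}$. Their difference has Frobenius norm at most $u$, so Lemma~\ref{lem:mirsky} gives $\sum_iz_i^2\le u^2$. In particular $t_i\le t_*$.

For $|z|\le u$ let $p(z)=\phi_\alpha(1-(1+z)^{-2})$. Differentiation gives $p'(z)=r\alpha z\,k(z)$, where
\[
k(z)=\frac{2+z}{(1+z)(1-\theta z(2+z))}.
\]
On $[0,u]$ we have $(\log k)'\ge2\theta-\frac12>0$. For $0<z\le u$, the inequality $k(-z)\le k(z)$ reads
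\[
\frac{(2-z^2)+z}{(2-z^2)-z}\le\frac{(1-\theta z^2)+2\theta z}{(1-\theta z^2)-2\theta z}.
\]
This is equivalent to $\theta(4-z^2)\ge1$, which holds because $\theta\ge1/3$ and $z<1$. Therefore
\[
p(z)=r\alpha z^2\int_0^1w\,k(wz)\,dw\le\frac{z^2}{u^2}\,p(u)\qquad(|z|\le u).
\]
Summing over $i$ gives $D_\alpha\le p(u)=\phi_\alpha(t_*)$. When $\sigma_g=0$, equality holds for $Q'=\sqrt{\lb}\,[I_n,0]$ and $Q=Q'+B_Se_1e_1^\top$. \qed

\subsection{Proof of Lemma~\ref{lem:single}}\label{app:single}
Put $t=\alpha(\alpha-1)/(2\sigma_g^2)$.

\paragraph{Upper bound.}
The output is a function of $(A,QA^\top+Z)$. By Lemma~\ref{lem:renyi}, the divergence for this pair is $\frac1{\alpha-1}\log\Ex\exp(t\|(Q-Q')A^\top\|_F^2)$. Let $s_j$ be the singular values of $Q-Q'$. Then $\|(Q-Q')A^\top\|_F^2=\sum_js_j^2X_j/r$ with $X_j\sim\chi^2_r$, and $\sum_js_j^2\le B_S^2$. By convexity of the exponential, the expectation is at most
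\[
\Ex\exp(tB_S^2X_1/r)=(1-2tB_S^2/r)^{-r/2},
\]
read as $+\infty$ when $2tB_S^2\ge r$. This gives the right side of \eqref{eq:single}, even if $A$ is released.

\paragraph{Lower bound.}
For a large integer $j$ take
\[
Q'=j^2[I_n,0]+(j^3-j^2)e_2e_2^\top,\qquad Q=Q'+B_Se_1e_2^\top .
\]
All singular values of both matrices are at least $j^2-B_S$, so \eqref{eq:pair} holds for large $j$. Let $c_1,c_2$ be the first two columns of $A$, and let $z_1,z_2$ be the first two rows of $Z$. Put $v=|c_2|^2\sim\chi^2_r/r$. Under $Q$,
\begin{align*}
Y_{12}&=j^2\langle c_1,c_2\rangle+B_Sv+\langle z_1,c_2\rangle,\\
Y_{21}&=j^3\langle c_1,c_2\rangle+\langle z_2,c_1\rangle,\\
Y_{22}&=j^3v+\langle z_2,c_2\rangle .
\end{align*}
Under $Q'$ the term $B_Sv$ is absent. So the statistic $(Y_{22}/j^3,\ Y_{12}-Y_{21}/j)$ converges almost surely to $(v,\ B_Sv+\langle z_1,c_2\rangle)$ under $Q$, and to $(v,\ \langle z_1,c_2\rangle)$ under $Q'$.

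Given $v$, the second coordinates are $\mathcal N(B_Sv,\sigma_g^2v)$ and $\mathcal N(0,\sigma_g^2v)$. The divergence between the two limits is therefore $\frac1{\alpha-1}\log\Ex e^{tB_S^2v}$, which is the right side of \eqref{eq:single}. Data processing and lower semicontinuity complete the proof. \qed

\paragraph{Consequence for the LoRA lemma of \cite{mf}.}
For $T=L=1$, that lemma claims the bound $\tau\phi_\alpha(1/\Gamma)$ with $\tau\le n$ and $\Gamma=b(\lb+r\sigma_g^2)/(4C^2)$.

Take the loss $\langle x,W\rangle$, which is $\beta$-smooth for every $\beta>0$, and one batch of $b=j^3$ records. Let $b-1$ records equal $\frac b{b-1}Q'$, and let the last be either $bB_Se_1e_2^\top$ or $0$. The two batch gradients are then $Q$ and $Q'$.

Here $C=O(j^3)$, and we may take $\lb=(j^2-B_S)^2$. So $\Gamma\to\infty$, and the claimed bound tends to zero. For $\sigma_g>0$, the true divergence tends to the positive value \eqref{eq:single}. For $\sigma_g=0$, it tends to infinity, because the two limit laws above are mutually singular.

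\end{document}
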